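# Regular equality constraints add nothing to the leading-order evaluation complexity of nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case bounds for sequential quadratic programming (SQP) contain factors that grow with the Lagrange multipliers and with the ill-conditioning of the constraints. For problems with bounded derivatives, we remove these factors from the leading term. We first give a line search SQP method with no penalty function, filter, restoration phase or second-order correction. Under the usual bounds on the objective and the Hessian approximations, it terminates finitely and eventually accepts superlinear steps, without a constraint qualification. If the constraints satisfy an error bound and a constant rank condition, its iteration bound has an optimal $\epsilon^{-2}$ term that depends on the problem only through the restriction of the objective to the feasible set. In contrast, every line search along uncorrected SQP directions that never increases both the objective and the infeasibility loses, in the worst case, a factor proportional to the multiplier. Finally, under the error bound alone, any deterministic first- or second-order unconstrained method that guarantees stationarity or a prescribed decrease can be converted into a constrained method. As $\epsilon\to0$, the conversion preserves its evaluation bound up to a factor arbitrarily close to one.

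**Key words:** sequential quadratic programming, penalty function, filter, error bound, evaluation complexity, Maratos effect.

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $h:\Re^n\to\Re^m$ are twice continuously differentiable. A line search SQP method sets $x^{k+1}=x^k+\alpha_kd^k$, where $d^k$ minimizes a quadratic model subject to the linearized constraints. For a given model Hessian, $d^k$ is unchanged if the constraints are rescaled or if a linear combination of them is added to $f$. The rules that select $\alpha_k$ are usually sensitive to both operations.

The classical rule decreases a penalty function [14] whose parameter must dominate the multipliers. Filters [11, 19] and funnels [12] were designed to avoid this parameter. Liu and Yuan [15] proposed a line search that asks only for a decrease of either $f$ or $\|h\|$ and needs no restoration phase. Their global theorem requires two line search constants to be small relative to constants of the problem, and their local theorem uses a second-order correction. A basic question behind this line of work is whether the influence of the multipliers disappears together with the penalty parameter, so that a constrained problem is no more expensive than an unconstrained one.

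The exponents in the relevant bounds are known. Under full rank assumptions, $O(\epsilon^{-2})$ bounds hold with a penalty function [8] and without one [13], and Dimou and O'Neill [9] obtain second-order complexity guarantees. Reductions to unconstrained methods are given in [20], using a penalty parameter, and in [21] for inequalities. In all global bounds for infeasible methods known to us, the leading coefficient depends on the multipliers, on the conditioning of the Jacobian, or on the behaviour of $f$ off the feasible set. Riemannian methods [3, 7] avoid this dependence by assuming an exact retraction onto the feasible set. Bai and Mei [1] show that SQP has the Riemannian linear rate near a nondegenerate minimizer.

Let $\mathcal F$ be the feasible set. When it is a manifold, let $\Delta$ and $\ell_p$, $p\in\{1,2\}$, be positive numbers such that

$$\sup_{\mathcal F}f-\inf_{\mathcal F}f\le\Delta,\qquad |(f\circ c)^{(p+1)}|\le\ell_p\ \text{ for all unit-speed geodesics $c$ of }\mathcal F. \tag{1.2}$$

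Thus $\ell_1$ bounds the reduced Hessian of the Lagrangian at feasible points. These numbers do not depend on the equations describing $\mathcal F$ or on the values of $f$ elsewhere. For problems with bounded derivatives we prove three main results.

1. Under an error bound and a constant rank condition, a simple line search SQP method needs at most $K\ell_1\Delta\epsilon^{-2}+O(\epsilon^{-16/9})$ iterations. With model Hessian $\gamma I$, $0<\gamma\le2\ell_1$, the factor $K$ depends only on the two Armijo parameters (Theorem 5.4).
2. Along uncorrected SQP directions, every rule that never increases both $f$ and $\|h\|$ loses a factor proportional to the multiplier (Theorem 5.5). This covers the basic acceptance tests of [14, 15, 19].
3. Under the error bound alone, any deterministic unconstrained method that finds stationarity or a decrease of $\Delta$ in about $c\,\ell_p^{1/p}\Delta\epsilon^{-(p+1)/p}$ evaluations, without ending above its initial value, yields a method for (1.1) with any leading constant $c'>c$ (Theorem 6.2).

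The method in the first result also has the termination property of [15], with no smallness condition on its parameters, and avoids the Maratos effect without corrections.

Several ingredients come from earlier work. The step is that of [15], and the error bound is inequality (3.3) of that paper, imposed on a level set. The Lagrangian replaces the objective in the acceptance tests of [2, 5, 18]. Preassigned nonsummable sequences globalize SQP in [10], where they are the step-sizes themselves. The function $V$ of Section 5 is Fletcher's multiplier function (see [6]) and is also used in [13]. Section 6 builds on Robinson's linearly constrained Lagrangian [17] and on running Euclidean methods in tangent spaces [7].

The complexity results concern the leading term as $\epsilon\to0$. The description of the constraints still enters the lower-order terms, and Theorem 6.2 may require a very small $\epsilon$. Theorem 5.5 does not cover corrected steps, nonmonotone rules or augmented Lagrangian merit functions. We report no numerical experiments.

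Section 2 states the algorithm. Sections 3 and 4 treat its global and local convergence, and Section 5 its complexity. Section 6 deals with arbitrary unconstrained methods.

We write $g=\nabla f$, $A=[\nabla h_1\ \dots\ \nabla h_m]$, $v=\|h\|$ and $L(x,\mu)=f(x)+\mu^Th(x)$. The orthogonal projector onto the null space of $A^T$ is $P$, and $^+$ denotes the pseudoinverse. An index $k$ means evaluation at $x^k$. Norms are Euclidean or induced. For a scalar function, $\|D^jF\|$ equals the largest absolute $j$th derivative along a unit direction. The letters $c,C$ and the symbol $O(\cdot)$ involve positive constants depending only on the parameters and bounds in the assumptions in force, and not on $k$, $\epsilon$, $n$ or $m$.

## 2. The algorithm

**2.1. The QP subproblem.** Following [15], let $d^k$ solve

$$\min\ (g^k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad A_k^Td=A_k^Td_p^k, \tag{2.1}$$

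where $B_k$ is symmetric and, for constants $\kappa_1,\kappa_2>0$, the vector $d_p^k$ satisfies:

**Condition (a).** $\|d_p^k\|\le\kappa_1\|A_kh^k\|$.

**Condition (b).** If $v^k>0$, then $v^k-\|h^k+A_k^Td_p^k\|\ge\kappa_2\|A_kh^k\|^2/v^k$.

Put $t^k=d^k-d_p^k$. The optimality conditions of (2.1) are

$$A_k^Tt^k=0,\qquad P_k(g^k+B_kd^k)=0. \tag{2.2}$$

Define $\eta_k\in[0,1]$ by $\|h^k+A_k^Td^k\|=(1-\eta_k)v^k$, with $\eta_k=1$ if $v^k=0$. By Condition (b),

$$\eta_k\ge\kappa_2(\|A_kh^k\|/v^k)^2\quad\text{if }v^k>0. \tag{2.3}$$

**2.2. The line search.** For $\delta>0$, let

$$\mu(x,\delta)=-(A^TA+\delta I)^{-1}A^Tg,$$

which is the minimizer of $\|g+A\mu\|^2+\delta\|\mu\|^2$.

**Algorithm 2.1**

**Given** $x^0$, $\sigma\in(0,1/2)$, $\tau\in(0,1)$, $\theta_0>0$ and $\epsilon\ge0$. Let $\theta_k=\theta_0(k+1)^{-3/4}$. For $k=0,1,\dots$:

**Stop** if

$$\max\{v^k,\|P_kg^k\|\}\le\epsilon,\qquad\text{or}\qquad v^k>0\ \text{ and }\ \|A_kh^k\|\le\epsilon\min\{v^k,1\}. \tag{2.4}$$

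**Calculate** $d_p^k$, $d^k$ and

$$w_k=\max\{v^k,\theta_k\},\qquad \mu^k=\mu(x^k,w_k^{1/2}),\qquad Q_k=(1-\sigma)(t^k)^TB_kt^k+(v^k)^{3/2}.$$

**Select** $\alpha_k$ as the first $\alpha\in\{1,\tau,\tau^2,\dots\}$ satisfying both

$$v(x^k+\alpha d^k)\le\max\{\theta_k,\ (1-\sigma\alpha\eta_k)v^k\}, \tag{2.5}$$

$$E_k(\alpha):=L(x^k+\alpha d^k,\mu^k)-L(x^k,\mu^k)-\alpha\nabla_xL(x^k,\mu^k)^Td^k\le\alpha Q_k. \tag{2.6}$$

**Set** $x^{k+1}=x^k+\alpha_kd^k$.

Without constraints, (2.6) is exactly the Armijo condition. With constraints, an accepted step may increase both $f$ and $v$.

The exits in (2.4) have the same meaning as in [15]. Since $\|Pg\|=\min_\lambda\|g+A\lambda\|$, the first gives an approximate Karush-Kuhn-Tucker (KKT) point. The second gives an approximate Fritz John point if $v^k$ is small, and an approximate infeasible stationary point otherwise.

**2.3. Well-definedness.** Let $\nu=\max\{v^0,\theta_0\}$ and $\mathcal C=\{x:v(x)\le\nu\}$.

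**Assumption 2.2**

*(A) $f$ and $h$ are twice continuously differentiable, and $f$ is bounded below on $\mathcal C$.*

*(B) For every $R$, the first and second derivatives of $f$ and $h$ are bounded on $\{x:\operatorname{dist}(x,\mathcal C)\le R\}$.*

*(C) There are $\beta\ge\gamma>0$ such that $\|B_k\|\le\beta$, and $t^TB_kt\ge\gamma\|t\|^2$ whenever $A_k^Tt=0$.*

*(D) Conditions (a) and (b) hold for all $k$.*

The boundedness requirements in (A) and (B) are automatic if $\mathcal C$ is bounded.

**Lemma 2.3** *Suppose that Assumption 2.2 holds and that the algorithm does not stop at $x^k$. There is a constant $c_0\in(0,1]$ such that, for $\alpha\in(0,1]$,*

$$\alpha\|d^k\|^2\le c_0\eta_kw_k\ \Rightarrow\ (2.5),\qquad \alpha(1+\|\mu^k\|)\le c_0\ \Rightarrow\ (2.6). \tag{2.7}$$

*The line search is finite, $v^{k+1}\le w_{k+1}\le w_k\le\nu$, and*

$$\alpha_k\ge\tau c_0\min\Big\{\frac1{1+\|\mu^k\|},\frac{\eta_kw_k}{\|d^k\|^2}\Big\}\ge c\,\eta_kw_k. \tag{2.8}$$

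*Proof.* Assume inductively that $w_k\le\nu$, and omit the index $k$. By (2.2), $\gamma\|t\|^2\le t^TBt=-t^T(g+Bd_p)$. Together with Condition (a), this gives

$$\|d_p\|\le Cv,\quad \|d\|\le C,\quad \|Pg\|\le\beta\|d\|,\quad \|d\|^2\le CQ,\quad g^Tt\le-t^TBt+Cv\|t\|. \tag{2.9}$$

By Taylor's theorem,

$$v(x+\alpha d)\le(1-\alpha\eta_k)v+C\alpha^2\|d\|^2,\qquad E(\alpha)\le C(1+\|\mu\|)\alpha^2\|d\|^2.$$

Let $\alpha\|d\|^2\le c_0\eta_kw$ with $c_0$ small. If $v\ge\theta/2$, then $w\le2v$, and the first bound is at most $(1-\sigma\alpha\eta_k)v$. If $v<\theta/2$, then $w=\theta$, and it is at most $\theta$. The second implication in (2.7) follows from $\|d\|^2\le CQ$.

Since (2.4) fails, $\eta_k>0$ and $d\ne0$. Backtracking therefore gives the first inequality in (2.8). The second follows from $\|\mu(x,\delta)\|\le\|g\|/(2\sqrt\delta)$ and $w\le\nu$. Finally, (2.5) gives $w_{k+1}\le w_k$. □

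## 3. Global convergence

We first show that the constraint violation keeps pace with the preassigned sequence.

**Lemma 3.1** *Under Assumption 2.2, if $k\ge1$ and $\eta_j\ge\bar\eta>0$ for all $j<k$, then $w_k\le2\theta_k+C/(\bar\eta^2k)$.*

*Proof.* If $v^{j+1}\le\theta_j$ for some $j$ with $\lfloor k/2\rfloor\le j<k$, then $w_k\le w_{j+1}\le\theta_j\le2\theta_k$. Otherwise (2.5) and (2.8) give $0<v^{j+1}\le(1-c\bar\eta^2v^j)v^j$ for all these $j$. Hence $1/v^{j+1}\ge1/v^j+c\bar\eta^2$, and summation gives $v^k\le2/(c\bar\eta^2k)$. □

The multipliers $\mu^k$ may be unbounded. The next lemma shows that their variation is nevertheless harmless.

**Lemma 3.2** *Under Assumption 2.2, let $M$ bound $\|g\|$ on $\mathcal C$, and put $\Psi_k=L(x^k,\mu^k)+(M/3)w_k^{3/4}$. Then $\{\Psi_k\}$ is bounded below and*

$$\Psi_{k+1}-\Psi_k\le-\alpha_k\big(c\|d^k\|^2-Cw_k\big). \tag{3.1}$$

*Proof.* The lower bound follows from $|(\mu^k)^Th^k|\le Cw_k^{3/4}$. Let $\delta_k=w_k^{1/2}$. We split $L(x^{k+1},\mu^{k+1})-L(x^k,\mu^k)$ into three parts.

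First, $\|g+A\mu(x,\delta)\|\le\|g\|$. Hence (2.6) and (2.9) give

$$L(x^{k+1},\mu^k)-L(x^k,\mu^k)\le\alpha_k\big(-\sigma(t^k)^TB_kt^k+Cv^k\big)\le-\alpha_k\big(c\|d^k\|^2-Cv^k\big).$$

Second, differentiating the definition of $\mu(x,\delta)$ along a unit direction in $x$ yields

$$(A^TA+\delta I)\mu'=-(A')^T(g+A\mu)-A^T(g'+A'\mu).$$

Since $\|(A^TA+\delta I)^{-1}A^T\|\le1/(2\sqrt\delta)$, we get $\|\mu'\|\le C/\delta$ for $\delta\le\sqrt\nu$. With $v^{k+1}\le\delta_k^2$, it follows that

$$[\mu(x^{k+1},\delta_k)-\mu^k]^Th^{k+1}\le C\alpha_k\|d^k\|w_k^{1/2}.$$

Third, $\|\partial_\delta\mu\|\le\|\mu\|/\delta\le M/(2\delta^{3/2})$, and $v^{k+1}\le\delta^2$ for $\delta\ge\delta_{k+1}$. Therefore

$$[\mu^{k+1}-\mu(x^{k+1},\delta_k)]^Th^{k+1}\le\int_{\delta_{k+1}}^{\delta_k}\frac M2\delta^{1/2}\,d\delta=\frac M3\big(w_k^{3/4}-w_{k+1}^{3/4}\big).$$

Adding the three estimates and applying Young's inequality to the second proves (3.1). □

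**Theorem 3.3** *Under Assumption 2.2, Algorithm 2.1 terminates finitely for every $\epsilon>0$.*

*Proof.* Suppose it does not. By (2.3) and the failure of (2.4), the numbers $\eta_k$ are bounded away from zero. Lemma 3.1 gives $w_k\to0$. For large $k$ we then have $v^k\le\epsilon$, so $\beta\|d^k\|\ge\|P_kg^k\|>\epsilon$. By (3.1) and (2.8), $\Psi_k-\Psi_{k+1}$ is eventually at least a fixed positive multiple of $\theta_k$. This is impossible, because $\sum\theta_k=\infty$ and $\{\Psi_k\}$ is bounded below. □

## 4. Local analysis

We show that the line search does not obstruct superlinear QP steps. Conditions under which the steps are superlinear can be found in [15, Theorem 4.3]. The acceptance result itself needs no constraint qualification. In this section, constants may also depend on the multiplier $\lambda^*$.

**Theorem 4.1** *Suppose that Assumption 2.2 holds, that $\epsilon=0$, and that the algorithm generates an infinite sequence converging to a KKT point $x^*$ with multiplier $\lambda^*$. If $\eta_k\to1$ and*

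$$\|x^k+d^k-x^*\|=o(\|x^k-x^*\|),$$

*then $\alpha_k=1$ for all large $k$. In particular, the convergence is Q-superlinear.*

*Proof.* Let $e_k=\|x^k-x^*\|$, so that $\|d^k\|/e_k\to1$. The minimizing property of $\mu^k$ gives

$$\|\nabla_xL(x^k,\mu^k)\|^2+w_k^{1/2}\|\mu^k\|^2\le Ce_k^2+w_k^{1/2}\|\lambda^*\|^2. \tag{4.1}$$

Thus $\|\mu^k\|\le C(1+e_kw_k^{-1/4})\le C(1+e_k^2/w_k)$, and (2.8) gives $\alpha_k\ge c\min\{1,\theta_k/e_k^2\}$ for large $k$. Since $e_{k+1}\le(1-\alpha_k/2)e_k$ for large $k$,

$$e_{k+1}^2\le e_k^2-c\min\{e_k^2,\theta_k\}.$$

As $\sum\theta_k=\infty$, the set $\mathcal K=\{k:e_k^2\le c_0\theta_k/4\}$ is infinite. By (2.7), the unit step satisfies (2.5) for large $k\in\mathcal K$.

Along $\mathcal K$, (4.1) shows that $\mu^k$ is bounded and that $\nabla_xL(x^*,\mu^k)\to0$. Hence $\mu^k-\bar\mu^k\to0$, where $\bar\mu^k$ is the projection of $\mu^k$ onto the affine set of multipliers at $x^*$. Put $W=\nabla_{xx}^2L(x^*,\bar\mu^k)$ and omit the index $k$. Then

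$$\nabla_xL(x,\bar\mu)=-Wd+o(e).$$

Multiplying by $t=O(e)$ and using (2.2), we obtain $t^TWd=t^TBd+o(e^2)$. Consequently,

$$E(1)=\tfrac12d^TWd+o(e^2)=\tfrac12t^TBt+O(ev)+o(e^2).$$

Now $ev\le v^{1/4}e^2+v^{7/4}$ and $e^2=O(Q)$, so $E(1)=\frac12t^TBt+o(Q)$. Because $\sigma<1/2$, the unit step also satisfies (2.6).

For large $k\in\mathcal K$ we therefore have $\alpha_k=1$ and $e_{k+1}\le e_k/2$. Since $\theta_{k+1}\ge\theta_k/2$, it follows that $k+1\in\mathcal K$. Induction completes the proof. □

## 5. Worst-case complexity

We use the following regularity conditions, in which $\eta\in(0,1]$ is a constant unknown to the algorithms.

**Assumption 5.1**

*(E) $\|A(x)h(x)\|\ge\eta\|h(x)\|$ for all $x\in\mathcal C$.*

*(F) Every nonzero singular value of $A(x)$ is at least $\eta$, for all $x\in\mathcal C$.*

Both hold if $\mathcal C$ is compact and $A$ has full column rank on it, and both allow redundant constraints. We call (E) the error bound and (F) the constant rank condition. The first does not imply the second, as $h(x)=(\|x\|^2-1)(1,x_1)^T$ shows near the unit circle.

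**5.1. The objective on the feasible set.** Assume (E). Then

$$\operatorname{dist}(x,\mathcal F)\le v(x)/\eta\qquad(x\in\mathcal C). \tag{5.1}$$

Indeed, for $0<\eta'<\eta$, Ekeland's principle gives a point $y$ that minimizes $v+\eta'\|\cdot-y\|$ and satisfies $v(y)+\eta'\|y-x\|\le v(x)$. If $v(y)>0$, then $\|\nabla v(y)\|\le\eta'$, contrary to (E).

For $y\in\mathcal F$, apply (E) at $y+se$ and let $s\to0$. This gives $\|A(y)A(y)^Te\|\ge\eta\|A(y)^Te\|$, so the nonzero singular values of $A(y)$ are at least $\eta$. By (5.1), there is $\bar\rho\in(0,\nu]$ such that, if $v(x)\le\bar\rho$, each singular value of $A(x)$ is either at least $3\eta/4$ or at most $Cv(x)\le\eta/4$. Let $\hat A(x)$ be obtained by setting the latter to zero, and define

$$\lambda=-\hat A^+g,\qquad \hat P=I-A\hat A^+,\qquad G=\hat Pg=g+A\lambda,\qquad V(x)=L(x,\lambda(x)).$$

We can write $\hat A^+=\phi(A^TA)A^T$ with a fixed smooth, compactly supported function $\phi$, and such functions are Lipschitz on symmetric matrices. Hence $\hat A^+$, $\lambda$, $\hat P$ and $G$ are bounded and Lipschitz on $\{v\le\bar\rho\}$. Under (F), $\hat A=A$ and $\hat P=P$. By (5.1) and (1.2),

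$$|V(x)-V(x')|\le\Delta+C\big(v(x)+v(x')\big). \tag{5.2}$$

Whenever $p=2$, we assume in addition that $f$ and $h$ have continuous third derivatives, bounded as in (B).

**Lemma 5.2** *Let $p\in\{1,2\}$, and assume (A), (B) and (E). Then $\mathcal F$ is a $C^{p+1}$ manifold, and there is $\rho\in(0,\bar\rho]$ with the following property. Let $v=v(x)\le\rho$, and let $\mathcal T$ be the range of $\hat P(x)$. There is a map $\psi(u)=x+u+q(u)\in\mathcal F$, defined for $u\in\mathcal T$ with $\|u\|\le\rho$, such that $q(u)\in\mathcal T^\perp$, the derivatives of $q$ up to order $p+1$ are bounded by $C$, and*

$$q(0)=-(\hat A^+)^Th+O(v^2),\quad Dq(0)=O(v),\quad D^2q(0)=-(\hat A^+)^TD^2h+O(v)\ \text{ if }p=2. \tag{5.3}$$

*The data in (5.3) are evaluated at $x$. With $\ell_p$ as in (1.2), the function $F=f\circ\psi$ satisfies*

$$\nabla F(0)=G(x)+O(v),\qquad \|G(\psi(u))\|\le\|\nabla F(u)\|, \tag{5.4}$$

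$$\|D^{p+1}F(u)\|\le\ell_p+C\big(v+\|u\|+\|G(x)\|\big). \tag{5.5}$$

*Proof.* Since $(\hat A^+)^TA^T=I-\hat P$, the map $q\mapsto q-(\hat A^+)^Th(x+u+q)$ is a contraction on a ball of fixed radius in $\mathcal T^\perp$ when $\rho$ is small. Its fixed point satisfies $\|q(u)\|\le C(v+\|u\|^2)$. Implicit differentiation gives the derivative bounds and (5.3).

Let $z=\psi(u)$, and let $y$ be a nearest feasible point. Then $h(z)$ is orthogonal to the range of $\hat A^T$, while

$$h(z)=\hat A^T(z-y)+O(\rho\|z-y\|).$$

Taking the inner product with $h(z)$ and using (5.1) gives $v(z)^2\le C\rho\,v(z)^2$. Thus $z\in\mathcal F$ for small $\rho$. Applied at feasible $x$, this shows that $\mathcal F$ is a manifold whose tangent spaces are the null spaces of $A^T$.

The first relation in (5.4) follows by differentiating $F=L(\psi(\cdot),\lambda(x))$. For the second, note that $\|D\psi(u)e\|\ge\|e\|$. Also $D\psi(u)$ maps $\mathcal T$ onto the tangent space at $z$, since $\|\hat P(z)-\hat P(x)\|<1$ forces equal dimensions.

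To prove (5.5), let $\xi=v+\|u\|+\|G(x)\|$ and $a(s)=\psi(u+se)$ with $\|e\|=1$. Let $\hat a$ be the geodesic with the same initial point and velocity. Its equation $\hat a''=-(\hat A^+)^TD^2h[\hat a',\hat a']$ shows that its derivatives up to order $p+1$ are bounded. With $L=L(\cdot,\lambda(z))$, both curves satisfy

$$(f\circ a)''=D^2L[a',a']+\nabla L^Ta'',\qquad (f\circ a)'''=D^3L[a']^3+3D^2L[a',a'']+\nabla L^Ta''',$$

where the second formula is used only if $p=2$. At $s=0$ we have $\nabla L=G(z)=O(\xi)$. Differentiating $h\circ a=h\circ\hat a=0$ twice shows that $a''-\hat a''$ is tangent at $z$. Since $\hat a''$ is normal and $a''\in\mathcal T^\perp$,

$$a''-\hat a''=(\hat P(z)-\hat P(x))a''=O(\xi).$$

So the derivatives of order $p+1$ of $f\circ a$ and $f\circ\hat a$ differ by $O(\xi)$. As $\|a'\|=1+O(\xi)$, (5.5) follows from (1.2). □

**5.2. The iteration bound.** The next lemma shows that the test (2.6) sees only the curvature $\ell_1$, up to terms of higher order.

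**Lemma 5.3** *Under Assumptions 2.2 and 5.1 and (1.2), if $v^k\le\rho$ and $\|d^k\|\le\rho$, then for $\alpha\in(0,1]$*

$$E_k(\alpha)\le\tfrac12\ell_1\alpha^2\|d^k\|^2+C\big(v^k\|d^k\|+\|d^k\|^3+w_k^{1/2}\|d^k\|^2\big).$$

*Proof.* Omit the index $k$ and let $\lambda=\lambda(x)$. The singular value decomposition and (F) give the first of the estimates

$$\|\mu-\lambda\|\le Cw^{1/2},\qquad v\le C\|d\|. \tag{5.6}$$

The second follows from $\kappa_2\eta^2v\le\eta_kv\le\|A^Td\|$. Neither requires $\|d\|\le\rho$. By the first, replacing $\mu$ by $\lambda$ changes $E(\alpha)$ by at most $Cw^{1/2}\alpha^2\|d\|^2$.

Let $u=\alpha Pd$. Then $\|x-\psi(0)\|\le Cv$ and $\|x+\alpha d-\psi(u)\|\le C(v+\|d\|^2)$. All these points lie within $C\|d\|$ of $x$, and there $\|\nabla_xL(\cdot,\lambda)\|\le C\|d\|$ by (2.9). Hence, by (5.4),

$$L(x+\alpha d,\lambda)-L(x,\lambda)-\alpha G(x)^Td=F(u)-F(0)-\nabla F(0)^Tu+O(v\|d\|+\|d\|^3).$$

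Now apply (5.5) with $p=1$. □

**Theorem 5.4** *Suppose that Assumptions 2.2 and 5.1 and (1.2) hold, and let $0<\epsilon<\eta$. Then Algorithm 2.1 finds a point with $\max\{v^k,\|P_kg^k\|\}\le\epsilon$ in at most*

$$\frac{2\beta^2}{\sigma\tau\gamma^2}\,\frac{\max\{\gamma,2\ell_1\}\,\Delta}{\epsilon^2}+C\epsilon^{-16/9} \tag{5.7}$$

*iterations.*

*Proof.* By (E), the second exit in (2.4) cannot occur, and $\eta_k\ge\bar\eta:=\min\{1,\kappa_2\eta^2\}$. Let $\zeta\in(0,1)$ be a small constant, independent of $\epsilon$. By Lemma 3.1 there is $k_0=O(\epsilon^{-16/9})$ such that $w_k\le(\zeta\epsilon)^{4/3}$ for $k\ge k_0$.

Consider an iteration $k\ge k_0$ at which the algorithm does not stop. Then $\|d\|>\epsilon/\beta$, so

$$w\|d\|+w^{3/2}+w^{1/2}\|d\|^2\le C\zeta^{2/3}\|d\|^2,\qquad t^TBt\ge(\gamma-C\zeta)\|d\|^2, \tag{5.8}$$

with $C$ independent of $\zeta$. By (2.9) and (5.6), $G(x)^Td\le-t^TBt+Cv\|d\|$. Using (2.6), (5.6) and the Lipschitz continuity of $\lambda$, we obtain for small $\zeta$

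$$
\begin{aligned}
V(x^{k+1})-V(x^k)&\le\alpha_kG(x)^Td+E(\alpha_k)+C\alpha_k\big(w^{1/2}\|d\|^2+w\|d\|\big)\\
&\le-\tfrac12\sigma\gamma\,\alpha_k\|d\|^2.
\end{aligned}\tag{5.9}
$$

Let $\bar\alpha=\min\{1,\gamma/(2\ell_1)\}$. We distinguish two cases.

**Case 1.** $\|d\|^2\le c_0\bar\eta w$. By (2.7), the test (2.5) holds for every $\alpha\le1$. Moreover $\|d\|^3\le w^{1/2}\|d\|^2$, and Lemma 5.3 applies when $\zeta$ is small. For $\alpha\in[\tau\bar\alpha,\bar\alpha]$ it gives, with (5.8),

$$E(\alpha)\le\alpha\Big(\frac\gamma4+\frac{C\zeta^{2/3}}{\tau\bar\alpha}\Big)\|d\|^2\le\alpha Q.$$

Hence $\alpha_k\ge\tau\bar\alpha$, and $V$ decreases by at least $\sigma\gamma\tau\bar\alpha\epsilon^2/(2\beta^2)$.

**Case 2.** $\|d\|^2>c_0\bar\eta w$. Since $\|\mu\|\le C$, (2.8) gives $\alpha_k\|d\|^2\ge cw$. By (5.9), $V$ decreases by at least $c\theta_k$.

Let $N$ be the total number of iterations, and let $N_1,N_2$ count the two cases. By (5.2), the total decrease of $V$ after $k_0$ is at most $\Delta+C\epsilon^{4/3}$. Therefore

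$$N_1\le\frac{2\beta^2(\Delta+C\epsilon^{4/3})}{\sigma\gamma\tau\bar\alpha\epsilon^2},\qquad N_2\le C(N+1)^{3/4},\qquad N\le k_0+N_1+N_2.$$

These inequalities give first $N=O(\epsilon^{-2})$, then $N_2=O(\epsilon^{-3/2})$, and finally (5.7). □

If $B_k=\gamma I$ with $\gamma\le2\ell_1$, the leading term is $4\ell_1\Delta/(\sigma\tau\epsilon^2)$. If $\gamma=2\ell_1$, this is also the leading term in a bound on all evaluations, because Case 1 accepts the unit step and every other iteration needs $O(1+\log(1/\epsilon))$ trials.

This term is optimal up to a numerical factor. Carmon, Duchi, Hinder and Sidford [4] show that, in high dimension, every deterministic method needs at least a constant multiple of $\ell_p^{1/p}\Delta\epsilon^{-(p+1)/p}$ evaluations without constraints. Their examples have oscillation $O(\Delta)$ and bounded derivatives, so they satisfy our assumptions after a new variable and the constraint $x_{n+1}=0$ are added.

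**5.3. Rules that decrease the objective or the infeasibility.** We now show that the freedom to increase both $f$ and $v$ is necessary for a bound like (5.7). Consider any sequence $x^{k+1}=x^k+\alpha_kd^k$ with $\alpha_k\in(0,1]$, where $d^k$ solves (2.1) with $h^k+A_k^Td^k=0$, the matrices $B_k$ satisfy (C), and

$$f^{k+1}\le f^k\quad\text{or}\quad v^{k+1}\le v^k\qquad\text{for each }k. \tag{5.10}$$

The step-sizes and matrices may be chosen with full knowledge of the problem.

**Theorem 5.5** *There is $c_1>0$, depending only on $\gamma$ and $\beta$, with the following property. For all $\Lambda\ge1$, $\ell_1>0$, $\Delta>0$ and all sufficiently small $\epsilon$, there are a problem with $n=2$, $m=1$ and a feasible point $x^0$ such that:*

*(i) (A), (B), (1.2) with $p=1$, and Assumption 5.1 with $\eta=1$ hold, with derivative bounds depending only on $\Lambda$ and with multiplier $-\Lambda+O(\epsilon)$;*

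*(ii) every sequence as above needs at least $c_1\Lambda\Delta\epsilon^{-2}$ iterations to satisfy (2.4).*

*Proof.* In this proof $c$ and $C$ depend only on $\gamma$ and $\beta$. Let $Z=3/\gamma$ and $J=\lceil\log\Lambda\rceil+1$. Choose a smooth function $b$ of period $32JZ$ as follows. The first half of a period consists of $2J$ cells of length $8Z$. On each cell $-1\le b''\le0$, with $b''=0$ on a *flat* subinterval of length $3Z$ and $b''=-1$ on a *curved* subinterval of length $3Z$. On the second half, $b''(z+16JZ)=-b''(z)$.

Let $S=\Delta/(4\epsilon)$. Choose a smooth function $a$ with $a'=-2\epsilon$ on $[0,S]$, $a'=0$ outside $[-1,S+1]$, $|a'|\le2\epsilon$ and $|a''|\le4\epsilon$. Define

$$h(x)=x_2-\epsilon^2b(x_1/\epsilon),\qquad f(x)=a(x_1)+\Lambda h(x),\qquad x^0=(0,\epsilon^2b(0)).$$

For small $\epsilon$ we have $1\le\|\nabla h\|\le2$ and $\|\nabla^2h\|\le1$. On $\mathcal F$, the oscillation of $f$ is at most $\Delta/2+4\epsilon$, and its second derivative in arc length is at most $6\epsilon$ in absolute value. This proves (i). The test (2.4) fails whenever $x_1\in[0,S]$, because there $\|Pg\|=(2+o(1))\epsilon$ and $\|Ah\|\ge v$.

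Put $z_k=x_1^k/\epsilon$, $s_k=z_{k+1}-z_k$ and $H_k=h^k/\epsilon^2$. Suppose that $x_1^k\in[0,S]$ and $|H_k|\le Z^2$. The normal component of $d^k$ has norm at most $Z^2\epsilon^2$. If $e$ is a unit vector with $A_k^Te=0$, then (2.2) gives $d_1^k=(2+o(1))\epsilon/(e^TB_ke)$. Thus

$$\alpha_k/\beta\le s_k\le Z\alpha_k,\qquad H_{k+1}=(1-\alpha_k)H_k-\big[b(z_{k+1})-b(z_k)-b'(z_k)s_k\big]. \tag{5.11}$$

It follows that $|H_{k+1}|\le Z^2$. So (5.11) holds until $x_1^k$ exceeds $S$. In particular, the steps contained in any traversed interval of length $3Z$ have total length at least $Z$.

By (5.10), $H_{k+1}\le|H_k|+2s_k/\Lambda$. For a step within the first half of a period, (5.11) also gives $H_{k+1}\ge-|H_k|$. Hence

$$|H_{k+1}|\le|H_k|+2s_k/\Lambda. \tag{5.12}$$

For a step within a flat subinterval, $|H_{k+1}|\le\exp(-s_k/Z)|H_k|$. Let $Y_i$ be the value of $|H_k|$ at the first iterate in the $i$th cell of a period. Then

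$$Y_1\le Z^2,\qquad Y_{i+1}\le\exp(-1)Y_i+18Z/\Lambda\quad(i<2J).$$

By the choice of $J$ and (5.12), all iterates in the cells $J+1,\dots,2J$ satisfy $|H_k|\le C/\Lambda$.

Consider the $N'$ steps contained in the curved subinterval of such a cell. They satisfy $s_k^2/2=H_{k+1}-H_k+\alpha_kH_k$ and $\sum\alpha_k\le3\beta Z$. Summation gives $\sum s_k^2\le C/\Lambda$. Since

$$Z^2\le\Big(\sum s_k\Big)^2\le N'\sum s_k^2,$$

we get $N'\ge c\Lambda$. For small $\epsilon$, the interval $[0,S/\epsilon]$ contains at least $\Delta/(256Z\epsilon^2)$ such cells, and (ii) follows. □

On these same problems, Algorithm 2.1 satisfies (5.7), whose leading term does not contain $\Lambda$.

## 6. Arbitrary unconstrained methods

We finally remove the numerical factor in Theorem 5.4, drop condition (F), and allow second derivatives. Fix $p\in\{1,2\}$. An evaluation returns the values and the derivatives up to order $p$ of all problem functions at one point.

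Let $\mathcal A$ be any deterministic unconstrained method with the following guarantee. For every $\Gamma\ge1$, every dimension, and every $F\in C^{p+1}$ with $\|D^{p+1}F\|\le1$, it uses at most $N(\Gamma)$ evaluations to return a point $u$ such that

$$F(u)\le F(0),\qquad\text{and}\qquad\|\nabla F(u)\|\le1\ \text{ or }\ F(u)\le F(0)-\Gamma. \tag{6.1}$$

By rescaling, its bound for general data is $N(\ell_p^{1/p}\Delta\epsilon^{-(p+1)/p})$. Its leading constant is

$$c_{\mathcal A}=\liminf_{\Gamma\to\infty}N(\Gamma)/\Gamma.$$

For example, gradient descent has $c_{\mathcal A}\le2$ for $p=1$, and cubic regularization [16] has $c_{\mathcal A}<\infty$ for $p=2$.

We want to apply $\mathcal A$ to $f\circ\psi$, and there are two obstacles. The method may query points far outside the domain of $\psi$. It may also rely on exact data, which an evaluation at an infeasible point does not supply. The next lemma removes both.

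**Lemma 6.1** *Let $\Gamma\ge1$, $N=N(\Gamma)$ and $\vartheta\in(0,1/2)$. There are $R,\delta>0$, independent of the dimension, and a procedure with the following property. Let $F$ be $C^{p+1}$ on $\{\|u\|\le R\}$ with $\|D^{p+1}F\|\le1-\vartheta$, and let its values and derivatives up to order $p$ be available with errors at most $\delta$. After at most $N+1$ evaluations in this ball, the procedure returns a point $u$ of the ball such that*

$$\|\nabla F(u)\|\le1+\vartheta\qquad\text{or}\qquad F(u)\le F(0)-\Gamma+1. \tag{6.2}$$

*Proof.* Let $\omega=\vartheta/(72(N+1))$. Let $\chi(u)=\chi_0(\log\|u\|/\log K)$, where $\chi_0$ rises smoothly from $0$ to $1$ on $[0,1]$. Then $\chi=0$ for $\|u\|\le1$ and $\chi=1$ for $\|u\|\ge K$. Fix $K\ge2$ so large that $\|u\|^j\|D^j\chi(u)\|\le\omega$ for $j=1,2,3$.

We use the following consequence of Leibniz' rule. Suppose that

$$\|D^j(X-Y)(u)\|\le5\|u-a\|^{p+1-j}\qquad(0\le j\le p,\quad s\le\|u-a\|\le Ks). \tag{6.3}$$

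Then the derivative of order $p+1$ of $Y+\chi((u-a)/s)(X-Y)$ has norm at most $\max\{\|D^{p+1}X\|,\|D^{p+1}Y\|\}+35\omega$.

*Step 1: extension to the whole space.* Let $R_0=12\Gamma$, $R_1=KR_0$ and $R=2KR_1$. Evaluate at $0$, and let $T_0$ be the resulting inexact Taylor polynomial of degree $p$. Put

$$U(u)=T_0(u)+\frac{1-\vartheta/2}{(p+1)!}\|u\|^{p+1},\qquad F_0=F+\chi(u/R_1)(U-F)+\Gamma\chi(u/R_0),$$

where $F_0=U+\Gamma$ for $\|u\|\ge KR_1$. For small $\delta$, Taylor's theorem gives $F\le U$ on $1\le\|u\|\le R$, and (6.3) holds for $U$ and $F$ with $a=0$, $s=R_1$. Direct differentiation gives $\|D^{p+1}\|u\|^{p+1}\|\le(p+1)!$ for $u\ne0$. Therefore

$$\|D^{p+1}F_0\|\le1-\vartheta/2+36\omega.$$

The value and the derivatives up to order $p$ of $F_0$ can be computed at any point, with errors $O(\delta)$, from at most one evaluation of $F$.

*Step 2: making the answers exact.* Let $\rho_i=(\vartheta/12)(4K)^{-i}$, and run $\mathcal A$. At its $i$th query $u_i$, compute the inexact Taylor polynomial $T_i$ of $F_{i-1}$ at $u_i$, of degree $p$. Answer with the data of $T_i$, and define

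$$F_i=T_i+\chi((u-u_i)/\rho_i)(F_{i-1}-T_i). \tag{6.4}$$

Data for $F_i$ are computed from those for $F_{i-1}$ by (6.4), so each query costs at most one evaluation of $F$. Each application of (6.4) magnifies the errors by a factor depending only on $\rho_i$. We can therefore choose $\delta$ so that the errors for $F_{i-1}$ are at most $\rho_i^{p+1}$ for all $i\le N$.

As long as $\|D^{p+1}F_{i-1}\|\le1$, the pair $F_{i-1},T_i$ then satisfies (6.3) with $a=u_i$ and $s=\rho_i$. By induction and the choice of $\omega$, $\|D^{p+1}F_i\|\le1$ for all $i\le N$. The same Taylor estimates bound the value and the gradient of $F_i-F_{i-1}$ by $8K\rho_i$. Hence those of $F_i-F_0$ are bounded by $\vartheta/4$.

We claim that later modifications preserve earlier answers. More precisely, for $j\ge i$, the function $F_j$ equals $T_i$, and its computed data are exact, on the ball about $u_i$ of radius

$$\rho_i-2K\sum_{i<l\le j}\rho_l\ \ge\ \rho_i/3.$$

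This is clear for $j=i$. For $j>i$, suppose first that the ball of radius $K\rho_j$ about $u_j$ misses the stated ball. Then the $j$th modification changes nothing there. Otherwise it lies inside the ball of the claim for $j-1$. In that case $T_j=T_i$, and the modification is trivial. The claim follows.

Thus all answers are exact for the last function constructed, and (6.1) applies to that function. Since $\mathcal A$ is deterministic, it stops within $N$ queries. Its output $u$ satisfies

$$F_0(u)\le F(0)+\tfrac14,\qquad\text{and}\qquad\|\nabla F_0(u)\|\le1+\tfrac\vartheta4\ \text{ or }\ F_0(u)\le F(0)-\Gamma+\tfrac14.$$

*Step 3: the returned point.* If $\|u\|\le R_1$, then $F_0\ge F$ and $\|\nabla(F_0-F)\|\le\omega$ at $u$, so (6.2) holds. If $R_1<\|u\|\le KR_1$, then $F_0(u)\ge F(u)+\Gamma$, and again (6.2) holds.

If $\|u\|>KR_1$, then $U(u)\le T_0(0)$. Replacing $u$ by $-u$ if necessary, we may assume in addition that $\nabla T_0(0)^Tu\le0$. Let $s=R_1/\|u\|\le1/2$. Because $p\le2$,

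$$T_0(su)-T_0(0)\le s^p\big(T_0(u)-T_0(0)\big)\le-\frac{2(1-\vartheta/2)}{(p+1)!}R_1^{p+1}.$$

Hence $F(su)\le U(su)\le T_0(0)-R_1/12\le F(0)-\Gamma+1$, and we return $su$. □

**Theorem 6.2** *Let $p\in\{1,2\}$, let the deterministic method $\mathcal A$ satisfy (6.1), and let $c'>c_{\mathcal A}$. There is a method for (1.1), using no problem constant other than $\ell_p$, with the following property. Suppose that (A), (B), (E) and (1.2) hold, with continuous third derivatives bounded as in (B) if $p=2$. For all sufficiently small $\epsilon$, the method finds $x$ and $\lambda$ such that*

$$\|h(x)\|\le\epsilon,\qquad\|g(x)+A(x)\lambda\|\le\epsilon,\qquad\|\lambda\|\le C,$$

*using at most*

$$c'\,\ell_p^{1/p}\,\Delta\,\epsilon^{-(p+1)/p}$$

*evaluations of the objective and the constraints. The threshold for $\epsilon$ depends only on $\mathcal A$, $c'$ and the constants in the assumptions.*

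*Proof.* Choose $\Gamma>2$ and $\vartheta\in(0,1/2)$ such that

$$\frac{N(\Gamma)+2}{\Gamma-2}\cdot\frac{(1+2\vartheta)^{(p+1)/p}}{(1-2\vartheta)^{1/p}}<c'. \tag{6.5}$$

Take $R$ and $\delta$ from Lemma 6.1; constants below may depend on them. Set

$$\epsilon'=\frac{\epsilon}{1+2\vartheta},\qquad \ell'=\frac{\ell_p}{1-2\vartheta},\qquad r=(\epsilon'/\ell')^{1/p}.$$

First apply Armijo gradient steps to $v^2$. By (B) and (E), each step costs $O(1)$ evaluations and reduces $v$ by a fixed factor. After $O(\log(1/\epsilon))$ evaluations,

$$v(x)\le r^{p+1/2}. \tag{6.6}$$

The method now works in rounds, each starting at a point satisfying (6.6). For small $\epsilon$, the matrix $\hat A(x)$ is obtained by discarding the singular values below $r$. If $\|G(x)\|\le\epsilon$, stop with $\lambda=\lambda(x)$. Otherwise define, for $u\in\mathcal T$,

$$\tilde\psi(u)=x+u-(\hat A^+)^T\Big(h(x)+\frac{p-1}2D^2h(x)[u,u]\Big).$$

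This map uses only the data at $x$. By (5.3) and Taylor's theorem,

$$\|D^j(\tilde\psi-\psi)(u)\|=O(r^{p+1-j})\qquad(0\le j\le p,\ \|u\|\le Rr). \tag{6.7}$$

The round will end at $x^+=\tilde\psi(u)$ for some $\|u\|\le Rr$. Then $v(x^+)=O(r^{p+1})$, so (6.6) is preserved without any restoration. Since $q(0)$ is orthogonal to $G(x)$, expanding the Lagrangian at $x$ and at $x^+$ gives

$$V(x)=F(0)+O(r^{2p+1}),\qquad V(x^+)=F(u)+O\big((\|G(x)\|+r)r^{p+1}\big). \tag{6.8}$$

**Case 1.** $\|G(x)\|>r^{1/2}$. Take $u=-rG(x)/\|G(x)\|$. By (5.4) and (6.8), $V$ decreases by at least $r^{3/2}-Cr^2$. For small $\epsilon$ this exceeds $\Gamma\epsilon'r$.

**Case 2.** $\|G(x)\|\le r^{1/2}$. Let $\tilde F(u)=L(\tilde\psi(u),\lambda(x))$. One evaluation of $\tilde F$ costs one evaluation of the problem. We have $F(u)=L(\psi(u),\lambda(x))$, and $\nabla_xL(\cdot,\lambda(x))=O(r^{1/2})$ within distance $O(r)$ of $x$. The chain rule and (6.7) therefore give

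$$\|D^j(\tilde F-F)(u)\|=O(r^{p+3/2-j})\qquad(0\le j\le p,\ \|u\|\le Rr).$$

Consider the scaled function $z\mapsto F(rz)/(\epsilon'r)$ on $\|z\|\le R$. By (5.5), its derivative of order $p+1$ has norm at most $1-2\vartheta+O(r^{1/2})\le1-\vartheta$. The equally scaled $\tilde F$ supplies its data with errors $O(r^{1/2})\le\delta$. By Lemma 6.1, at most $N(\Gamma)+1$ evaluations produce $u$ with $\|u\|\le Rr$ and

$$\|\nabla F(u)\|\le(1+\vartheta)\epsilon'\qquad\text{or}\qquad F(u)\le F(0)-(\Gamma-1)\epsilon'r.$$

In the first event, (5.4) and (6.7) give $\|G(x^+)\|\le(1+\vartheta)\epsilon'+O(r^{p+1})\le\epsilon$, and the method stops at $x^+$. In the second, (6.8) shows that $V$ decreases by at least $(\Gamma-2)\epsilon'r$.

Including the evaluation at $x^+$, a round costs at most $N(\Gamma)+2$ evaluations. By (5.2), the total is at most

$$\big(N(\Gamma)+2\big)\Big(1+\frac{\Delta+O(r)}{(\Gamma-2)\epsilon'r}\Big)+O(\log(1/\epsilon)).$$

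By (6.5), this is below the stated bound for small $\epsilon$. □

Theorem 6.2 assumes nothing about the inner workings of $\mathcal A$. Any improvement of the unconstrained constant for the task (6.1) therefore carries over to equality constraints satisfying the error bound, with $\ell_p$ and $\Delta$ measured on the feasible set alone.

## References

[1] Y. Bai and S. Mei, *Analysis of sequential quadratic programming through the lens of Riemannian optimization,* arXiv:1805.08756, 2018.

[2] R.H. Bielschowsky and F.A.M. Gomes, *Dynamic control of infeasibility in equality constrained optimization,* SIAM J. Optim., 19(2008), 1299–1325.

[3] N. Boumal, P.-A. Absil and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds,* IMA J. Numer. Anal., 39(2019), 1–33.

[4] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I,* Math. Program., 184(2020), 71–120.

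[5] Z. Chen, Y.-H. Dai and J. Liu, *A penalty-free method with superlinear convergence for equality constrained optimization,* Comput. Optim. Appl., 76(2020), 801–833.

[6] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods,* SIAM, Philadelphia, 2000.

[7] C. Criscitiello and N. Boumal, *An accelerated first-order method for non-convex optimization on manifolds,* Found. Comput. Math., 23(2023), 1433–1509.

[8] F.E. Curtis, M.J. O'Neill and D.P. Robinson, *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization,* Math. Program., 205(2024), 431–483.

[9] N. Dimou and M.J. O'Neill, *A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization,* arXiv:2604.02747, 2026.

[10] F. Facchinei, V. Kungurtsev, L. Lampariello and G. Scutari, *Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity,* Math. Oper. Res., 46(2021), 595–627.

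[11] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function,* Math. Program., 91(2002), 239–269.

[12] N.I.M. Gould and Ph.L. Toint, *Nonlinear programming without a penalty function or a filter,* Math. Program., 122(2010), 155–196.

[13] S. Gratton and Ph.L. Toint, *ADSWITCH: a simple first-order algorithm for full-rank equality-constrained optimization,* arXiv:2510.16390.

[14] S.P. Han, *A globally convergent method for nonlinear programming,* J. Optim. Theory Appl., 22(1977), 297–309.

[15] X.-W. Liu and Y.-X. Yuan, *A sequential quadratic programming method without a penalty function or a filter for nonlinear equality constrained optimization,* SIAM J. Optim., 21(2011), 545–571.

[16] Yu. Nesterov and B.T. Polyak, *Cubic regularization of Newton method and its global performance,* Math. Program., 108(2006), 177–205.

[17] S.M. Robinson, *A quadratically-convergent algorithm for general nonlinear programming problems,* Math. Program., 3(1972), 145–156.

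[18] S. Ulbrich, *On the superlinear local convergence of a filter-SQP method,* Math. Program., 100(2004), 217–245.

[19] A. Wächter and L.T. Biegler, *Line search filter methods for nonlinear programming: motivation and global convergence,* SIAM J. Optim., 16(2005), 1–31.

[20] N. Xiao, X. Liu and K.-C. Toh, *Dissolving constraints for Riemannian optimization,* Math. Oper. Res., 49(2024), 366–397.

[21] *LUR framework: solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates,* arXiv:2612.12556, 2026.
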